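# Counting Web Communities and Their Hierarchies over All Parameters

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chan, Al-Bashabsheh, Tam and Zhao define the communities of a digraph using two parameters: α penalizes size, and β trades external connections against internal ones. Each fixed β yields one hierarchy with fewer than n communities, where n is the number of vertices. We ask how much more appears when β varies, and determine the worst case up to constant factors. For integer weights of total m, with n ≤ m ≤ n², the maximum number of communities is Θ(min{m√n, nm^{2/3}}), and the maximum number of distinct hierarchies is Θ((nm)^{2/3}). Over all simple graphs on n vertices, the two maxima are Θ(n^{7/3}) and Θ(n²). The lower bounds hold for simple undirected graphs, with β confined to any fixed interval, and the communities constructed are connected web communities. All the hierarchies can be listed with O((nm)^{2/3}) runs of the fixed-β algorithm.**

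## I. Introduction

A web community is a set of vertices, each of which is tied more strongly to the set than to the rest of the graph [1]. A graph can have exponentially many of them, so a practical method has to make a selection. Cut-clustering [2] does this by penalizing the size of a set and its external connections. Chan, Al-Bashabsheh, Tam and Zhao [3] added a reward for internal connections, with a weight β ∈ [0,1]. They proved that for each β the selected communities form a hierarchy, computable by n parametric maxflows.

No single β is adequate. The examples in [3] use the values 0, 0.7, 0.85, 0.9 and 1, and show that changing β can reveal new communities. The guarantees on storage and computation, however, concern one β at a time. This raises two questions. How many communities does the formulation select altogether? And how many different hierarchies can a user see while tuning β?

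General results on parametric cuts do not answer them. With unrestricted capacities, even a monotone network with two parameters can have exponentially many minimum cuts [4]. For integer weights of total m, counting the possible slopes of the objective gives O(nm) regions of optimality [5, 6], which is O(n³) for simple graphs.

We answer both questions up to constant factors at every density. The number of communities has two regimes, separated at m = n^{3/2}. The upper bounds come from the geometry of lattice polytopes. The main work is to attain them with the cut function of a simple graph. In the dense regime, the construction makes one set of vertices reorder itself quadratically many times, and then repeats this up to n^{1/3} times.

Section II recalls the formulation, and Section III states the bounds. Section IV constructs the extremal graphs, and Section V treats computation. Appendix A compares the results with earlier work, and Appendix B contains the remaining proofs.

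## II. Preliminaries

Consider a loopless digraph on a set $V$ of $n\ge2$ vertices, with non-negative integer weights. Let $w(B,C)$ be the total weight of the edges from $B$ to $C$, and put

$$m:=w(V,V),\qquad d(C):=w(V,C),\qquad \partial(C):=w(V\setminus C,C).$$

We assume $m\ge1$. A simple graph is an undirected graph with weights 0 and 1, so that $m$ is twice its number of edges. A non-empty set $C$ is a *web community* if $w(i,C\setminus\{i\})>w(V\setminus C,i)$ for all $i\in C$.

The objective function of [3] is

$$\begin{aligned}f_{\alpha,\beta}(C)&:=(1-\beta)\,\partial(C)-\beta\,w(C,C)+\alpha|C|\\&\phantom{:}=\partial(C)-\beta\,d(C)+\alpha|C|.\end{aligned}\tag{1}$$

It is submodular in $C$, and it depends on $C$ only through the *profile* $(|C|,d(C),\partial(C))$.

**Definition 1 ([3])** Let $\mathcal M(\alpha,\beta)$ be the family of minimizers of (1) among the non-empty subsets of $V$. A *community at* $(\alpha,\beta)$ is an inclusion-wise minimal member of $\mathcal M(\alpha,\beta)$ that is not a singleton. The *hierarchy* $\mathcal C_\beta$ consists of the communities at $(\alpha,\beta)$ for all $\alpha\in\mathbb R$. □

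For $\beta\in[0,1]$ and $\alpha<0$, the only minimizer is $V$. Together with [3, Theorem 1], this shows that $\mathcal C_\beta$ is laminar: any two members are nested or disjoint. We study

$$\mathcal C:=\bigcup_{\beta\in[0,1]}\mathcal C_\beta\qquad\text{and}\qquad\mathcal H:=\{\mathcal C_\beta\mid\beta\in[0,1]\}.$$

The family $\mathcal C$ need not be laminar.

**Example 1** Let $V=\{0,1,2,3\}$, with $w(0,1)=w(1,0)=10$, $w(0,2)=3$, $w(3,0)=2$, and no other edges. For $\beta\ge\frac12$ and $\alpha\le\frac52$, adding any missing vertices of $\{0,1\}$ to a set lowers its cost. Once both are present, adding vertex 2 costs $\alpha-3\beta$ and adding vertex 3 costs $\alpha-2$. Hence $\{0,1,3\}$ is a community at $(\frac74,\frac12)$, and $\{0,1,2\}$ is a community at $(\frac52,1)$. □

## III. The number of communities and hierarchies

**Theorem 1** *Every digraph as above satisfies*

$$|\mathcal C|=O\big(\min\{m\sqrt n,\ nm^{2/3}\}\big),\tag{2a}$$

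$$|\mathcal H|=O\big((nm)^{2/3}\big).\tag{2b}$$

□

Neither bound improves if we forbid directions and weights, or if we know β approximately in advance.

**Theorem 2** *Fix an interval $I\subseteq[0,1]$ of positive length. For all sufficiently large $n$ and all $n\le m\le n^2$, there are simple graphs with $n$ vertices, total weight at most $m$ and maximum degree $O(m/n)$ such that, respectively:*

*(a) the family $\bigcup_{\beta\in I}\mathcal C_\beta$ contains $\Omega(\min\{m\sqrt n,\ nm^{2/3}\})$ connected web communities;*

*(b) there are $\Omega((nm)^{2/3})$ distinct hierarchies $\mathcal C_\beta$ with $\beta\in I$.*

*The implied constants depend only on $I$.* □

**Corollary 1** *The maxima over simple graphs with $n$ vertices are as follows.*

| Class of graphs | Communities | Hierarchies |
|---|---|---|
| Degrees at most a sufficiently large constant | $\Theta(n^{3/2})$ | $\Theta(n^{4/3})$ |
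| At most $n^{3/2}$ edges | $\Theta(n^2)$ | $\Theta(n^{5/3})$ |
| All simple graphs | $\Theta(n^{7/3})$ | $\Theta(n^2)$ |

□

The bound (2b) is obtained by locating the values of β at which the hierarchy can change.

**Definition 2** A value β is *critical* if, for some α, the points $(|C|,d(C))$ with $C\in\mathcal M(\alpha,\beta)$ are not collinear. Let $T$ be the number of critical values in $[0,1]$. □

**Proposition 1** *The hierarchy $\mathcal C_\beta$ is constant on every interval that contains no critical value. Moreover, $T\le3(nm)^{2/3}+1$.* □

In particular $|\mathcal H|\le2T+1$, which gives (2b).

## IV. Extremal graphs

### A. From models to simple graphs

In (1), the coefficient of β at a vertex is dictated by its degree. We first show that the coefficients can in effect be chosen freely.

**Definition 3** An $(N,\Delta)$-*model* is a simple graph $H$ on a set $U$ of at most $N$ vertices, with maximum degree at most $\Delta$, together with integers $a_i,b_i\in[-\Delta,\Delta]$ for $i\in U$. We call $a_it+b_i$ the *price* of $i$ at time $t$, and define

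$$g_{\lambda,t}(X):=\partial_H(X)+\sum_{i\in X}(a_it+b_i-\lambda),\qquad X\subseteq U.\tag{3}$$

A possibly empty set $X$ is *exposed at time* $t\in(0,1)$ if it is the unique minimizer of (3) for some $\lambda$. □

**Proposition 2** *Fix $I$ as in Theorem 2. For every $(N,\Delta)$-model there are*

- *a simple graph with $O(N+\Delta)$ vertices and maximum degree $O(\Delta)$,*
- *disjoint vertex subsets $K\neq\emptyset$ and $U\times\{0,1\}$ of this graph, and*
- *a map $t\mapsto\beta(t)$ from $(0,1)$ into $I$,*

*with the following property. If $X$ is exposed at time $t$, then $K\cup(X\times\{0,1\})$ is a connected web community that belongs to $\mathcal C_{\beta(t)}$. This remains true when isolated vertices are added.* □

If $H$ has no edges, an exposed set consists of the vertices whose price lines pass below a point $(t,\lambda)$. Accordingly, for a family of non-vertical lines and an open interval $J$, a *lower set over $J$* means a set $\{\ell\mid\ell(t)<\lambda\}$, where $t\in J$ and $(t,\lambda)$ lies on none of the lines. We count lower sets with a standard variant of Beck's theorem [7].

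**Lemma 1** *For every $c>0$ there is $c'>0$ with the following property. Suppose that among $P$ distinct non-vertical lines, at least $cP^2$ pairs cross over $J$, and no point lies on more than $c'P$ lines. Then there are at least $c'P^2$ lower sets over $J$.* □

### B. Sparse graphs

Single vertices supply only $O(\Delta^2)$ different price lines. To obtain more, we let a path act as one vertex with a fractional price.

**Lemma 2** *Let $k,A,B$ be positive integers, and let $\ell(t):=(At+B)/k$. A path on $k$ vertices can be given integer prices, with $|a_i|\le A/k+1$ and $|b_i|\le B/k+1$, so that the following holds for $t\in(0,1)$. The unique minimizer of (3) is the whole path if $\ell(t)<\lambda$, and is empty if $\ell(t)>\lambda$.* □

PROOF Let $A_j$ and $B_j$ be integers nearest to $jA/k$ and $jB/k$, for $0\le j\le k$. Give the $j$th vertex the coefficients $a_j=A_j-A_{j-1}$ and $b_j=B_j-B_{j-1}$. Its price is then $\ell(t)+\eta_j-\eta_{j-1}$, where $\eta_j:=A_jt+B_j-j\ell(t)$. We have $\eta_0=\eta_k=0$ and $|\eta_j|\le(1+t)/2<1$.

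The sum $\sum_{j\in X}(\eta_j-\eta_{j-1})$ telescopes, leaving one term $\pm\eta_j$ for each edge cut by $X$. Hence $g_{\lambda,t}(X)\ge|X|(\ell(t)-\lambda)$, with equality exactly when $X$ cuts no edge. The claim follows. ■

In a disjoint union of such paths, every lower set of the lines over $(0,1)$ gives an exposed set. For an integer $q\ge1$ and $L:=q\Delta$, we use two boxes of integer triples $(k,A,B)$:

$$\begin{aligned}\text{steep:}&\quad q\le k<2q,\quad 8L<A\le9L,\quad 0<B\le L,\\ \text{flat:}&\quad q\le k<2q,\quad 0<A\le L,\quad 2L<B\le3L.\end{aligned}\tag{4}$$

At $t=0$, the steep lines have height at most $\Delta$ and the flat lines have height greater than $\Delta$. At $t=1$, the steep lines have height greater than $4\Delta$ and the flat lines have height at most $4\Delta$. Thus every steep line crosses every flat line over $(0,1)$.

Taking a constant fraction of the triples gives many exposed sets.

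**Proposition 3** *For large $N$ and $1\le\Delta\le\sqrt N$, some $(O(N),O(\Delta))$-model has $\Omega(N^{3/2}\Delta)$ exposed sets.* □

Many hierarchies require the crossings to occur at different times. For this we choose a different $q$ and sample the triples at random.

**Proposition 4** *For $1\le\Delta\le N$, some $(O(N),O(\Delta))$-model admits $\Omega(N^{4/3}\Delta^{2/3})$ times with the following property. For any two of them, there is a set exposed at the first and a set exposed at the second, neither of which contains the other.* □

### C. Dense graphs

An arrangement of $N$ lines has $O(N^2)$ lower sets. To go beyond this, we use edges to shift the lines repeatedly. Let $1\le R\le h$ be integers. The model is bipartite, with two kinds of vertices.

1) There is one *particle* for each integer triple $(j,c,b)$ with $0\le j,b<12h$ and $0\le c<R$. Its price is $(2Rj+c)t+b-jR$.
2) There are *clock groups* $D_1,\dots,D_R$, each with $144h^2$ vertices. Every vertex of $D_e$ has price $150hR(e-Rt)$.
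3) Particle $(j,c,b)$ is joined to $j$ vertices of each clock group. Within a group, the neighbours are assigned in cyclic order, one particle after another, so that the degrees in the group differ by at most one.

The clock groups enter the minimizer one at a time as $t$ increases. Each entry lowers the marginal cost of particle $(j,c,b)$ by $2j$. This nearly cancels the rise in its price since the previous entry, so the particles can overtake one another again.

**Proposition 5** *For large $h$, this is an $(O(h^2R),O(hR^2))$-model with $\Omega(h^4R^3)$ exposed sets. Consequently, for large $N$ and $\sqrt N\le\Delta\le N$, some $(O(N),O(\Delta))$-model has $\Omega(N^{5/3}\Delta^{2/3})$ exposed sets.* □

PROOF (THEOREM 2) Put $N=\lfloor\varepsilon n\rfloor$ and $\Delta=\lceil Nm/n^2\rceil$, where $\varepsilon>0$ is a small constant. For large $n$ we have $1\le\Delta\le N$ and $\varepsilon m/(2n)\le\Delta\le2m/n$.

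Proposition 2 turns each of the models above into a graph with $O(N)$ vertices and total weight $O(N\Delta)$, with constants independent of $\varepsilon$. For small $\varepsilon$, these quantities are at most $n$ and $m$. Add isolated vertices to reach exactly $n$.

Part (a) follows from Proposition 3 if $\Delta\le\sqrt N$, and from Proposition 5 otherwise.

For (b), take any two times $t,t'$ given by Proposition 4. The two corresponding communities intersect in a set containing $K$, and they are not nested. They cannot belong to the same laminar family, so $\mathcal C_{\beta(t)}\ne\mathcal C_{\beta(t')}$. ■

## V. Computation

By a *run* we mean one execution of the algorithm in [3, Section V], which uses $n$ parametric maxflows. For a given β, it provides $\mathcal C_\beta$ and a member of $\mathcal M(\alpha,\beta)$ for every α.

Let $\Pi$ be the convex hull of the profiles of all non-empty sets. For $1\le k\le n$, define

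$$\psi_k(\beta):=\min\{c-\beta v\mid(k,v,c)\in\Pi\},\qquad\Psi(\beta):=\sum_{k=1}^n\psi_k(\beta).\tag{5}$$

The breakpoints of the single concave function $\Psi$ turn out to be exactly the critical values, and one run supplies a supporting line of $\Psi$. The search method of Eisner and Severance [8] then gives the following.

**Theorem 3** *All critical values in $[0,1]$, all hierarchies and all communities can be found with $O(T+1)=O((nm)^{2/3})$ runs.* □

By Theorem 2(b), this number is optimal in the worst case for any procedure that obtains each hierarchy as the output of a run. We have not determined how few runs suffice if the aim is only to see every community at least once.

## Appendix A
## Comparison with earlier bounds

Carstensen [5] bounded the number of breakpoints of a parametric 0–1 program in terms of its integer coefficients. The extension to several parameters in [6] gives $O(nm)$ regions of optimality for (1). Bound (2a) is smaller by a factor of order at least $\sqrt n$. It also counts the communities themselves, including tied ones and those that occur only on the boundary of a region. Its geometric input is the classical estimate of Andrews [9], whose planar case goes back to Jarník [10]. Applied directly to $\Pi$, that estimate gives $O(n^{5/2})$ vertices for a simple graph.

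The exponential lower bounds for parametric minimum cuts in [4, 5] need large capacities, so they do not give the growth rate for simple graphs. We know of no earlier tight bound for either quantity counted here.

The closest question in graph clustering is that of Gan et al. [11]. They show that for a one-parameter partitioning objective, a number of clusterings linear in the number of edges covers all parameter values, and that this is tight. Eppstein [12] bounds the number of solutions of one-parameter closure problems on special classes of partial orders. Miyauchi and Kakimura [13] also combine internal and external edges in a density objective, for a given trade-off.

Two general ideas in Section IV have precedents. Line arrangements are used for parametric lower bounds in [14], and making a subnetwork repeat its behaviour in several parameter ranges is the principle behind the construction in [5]. Our constructions achieve both effects with unit weights and with only a constant-factor loss against the upper bounds.

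## Appendix B
## Proofs

PROOF (THEOREM 1) Bound (2b) follows from Proposition 1, so we prove (2a).

Andrews' theorem [9] states that a lattice polytope of volume $\Lambda>0$ in fixed dimension $r$ has $O(\Lambda^{(r-1)/(r+1)})$ vertices. The same bound holds for every lattice polytope, possibly of lower dimension, inside a box of volume $\Lambda>0$ with integer corners. Indeed, adding a corner outside the affine hull raises the dimension and preserves all the vertices.

Every community has $d(C)\ge1$. If $d(C)=0$, then $f_{\alpha,\beta}(B)=\alpha|B|$ for all $B\subseteq C$. Minimality then forces $\alpha<0$, so $C=V$, contrary to $m\ge1$.

For powers of two $S\le n$ and $D\le m$, consider the class of communities with

$$S\le|C|<2S,\qquad D\le d(C)<2D.$$

Let $Q$ be the convex hull of their profiles. Since $0\le\partial(C)\le d(C)$, it lies in $[0,2S]\times[0,2D]^2$, and so it has $O(S^{1/2}D)$ vertices. Each vertex of $Q$ is also a vertex of the planar hull of the profiles in the class that have the same first coordinate. There are at most $S$ such hulls, so $Q$ has $O(SD^{2/3})$ vertices. By Euler's formula, both bounds also hold for the total number of faces of $Q$.

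For each community $C$ in the class, choose parameters $(\alpha,\beta)$ at which it is a community. Assign $C$ to the face of $Q$ that minimizes $c-\beta v+\alpha k$ over $(k,v,c)\in Q$. This face contains the profile of $C$.

We claim that distinct communities $C,C'$ assigned to the same face are disjoint. Both are minimizers at the parameters chosen for $C$. If they intersect, submodularity makes $C\cap C'$ a minimizer too, and minimality gives $C\subseteq C'$. By symmetry $C'\subseteq C$, which proves the claim.

Thus each face receives at most $\mu:=\min\{n/S,m/D\}$ communities. Bounding this minimum by weighted geometric means gives

$$\begin{aligned}\mu S^{1/2}D&\le n^{1/4}m^{3/4}S^{1/4}D^{1/4},\\ \mu SD^{2/3}&\le n^{1/2}m^{1/2}S^{1/2}D^{1/6}.\end{aligned}$$

Summing the geometric series over $S$ and $D$ yields $O(m\sqrt n)$ and $O(nm^{2/3})$, respectively. ■

PROOF (PROPOSITION 1) If all in-degrees equal some $\delta$, then (1) depends on the parameters only through $\alpha-\beta\delta$. There is then one hierarchy and no critical value.

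Otherwise the points $(|C|,d(C))$ with $C\neq\emptyset$ affinely span the plane. Partition the parameter plane $\mathbb R^2$ according to $\mathcal M(\alpha,\beta)$. The parts are the relatively open cells of a polyhedral subdivision. Its vertices are exactly the points $(\alpha,\beta)$ in Definition 2.

No cell contains a line. Along such a line all differences of objective values would be constant, which would make the points $(|C|,d(C))$ collinear. The projection of a cell to the β-axis is therefore an interval whose finite endpoints are attained at vertices of its closure, and so are critical. It follows that, on an interval without critical values, all lines of constant β meet the same cells. Hence $\mathcal C_\beta$ is constant there.

For each critical $\beta\in[0,1]$, choose α and three minimizers whose points $(|C|,d(C))$ form a triangle. Equating their objective values gives two linear equations for $(\alpha,\beta)$ with integer coefficients. The determinant has absolute value twice the area of the triangle, so this bounds the denominator of β in lowest terms.

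Triangles for different β lie in the projections of different lower facets of $\Pi$. They therefore have disjoint interiors in $[1,n]\times[0,m]$, and the denominators sum to at most $2nm$.

Put $x=(nm)^{1/3}$. At most $x^2+1$ fractions in $[0,1]$ have denominator at most $x$. At most $2nm/x=2x^2$ critical values have a larger denominator. Thus $T\le3x^2+1$. ■

PROOF (PROPOSITION 2) Choose integers $1\le p<r$ with $[p/r,(p+1)/r]\subseteq I$, and put $\beta(t)=(p+t)/r$. The price of $i$ becomes $\tilde a_i\beta+\tilde b_i$, where $\tilde a_i=ra_i$ and $\tilde b_i=b_i-pa_i$. Both coefficients have absolute value at most $\Gamma:=r\Delta$. With $\delta_i$ the degree of $i$ in $H$, set

$$\begin{aligned}x_i&:=20\Gamma-\tilde a_i-\tilde b_i-\delta_i\in[17\Gamma,22\Gamma],\\ z_i&:=3\Gamma-\tilde a_i+\tilde b_i-\delta_i\in[0,5\Gamma].\end{aligned}$$

*The graph.* Let $\rho=50r\Gamma$, and take new sets $K$ and $Z$ with $44N+\rho+1$ vertices each. On $K$, place the $(\rho/2)$th power of a cycle, which is connected and $\rho$-regular. On $U\times\{0,1\}$, place the graph $H'$ that has all four edges between the copies of $i$ and $j$ whenever $ij$ is an edge of $H$.

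Join each copy of $i$ to $x_i$ vertices of $K$ and to $z_i$ vertices of $Z$, assigning the neighbours in cyclic order. Each vertex of $K\cup Z$ receives at most $\Gamma$ of these edges. The graph is simple and has the required size and degrees. A copy of $i$ has degree $x_i+z_i+2\delta_i=23\Gamma-2\tilde a_i$.

*The parameters.* Let $X$ be the unique minimizer of $g_{\lambda,t}$. The unique minimizer is $U$ for $\lambda>3\Delta$ and is empty for $\lambda<-3\Delta$. We may therefore assume $|\lambda|\le4\Gamma$. Put $\beta=\beta(t)$ and

$$\alpha:=17\Gamma+23\Gamma\beta-2\lambda\in[9\Gamma,48\Gamma].$$

We minimize $f=f_{\alpha,\beta}$ over all vertex subsets, including the empty set.

Deleting from a set an isolated vertex or a vertex of $Z$ changes $f$ by at most $2\Gamma-\alpha<0$. If $K\not\subseteq C$, then $\beta\rho\ge50\Gamma$ gives

$$f(C\cup K)-f(C)\le(\Gamma-\beta\rho+\alpha)\,|K\setminus C|<0.$$

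Every minimizer thus has the form $K\cup Y$ with $Y\subseteq U\times\{0,1\}$. For such sets,

$$\begin{aligned}f(K\cup Y)-f(K)&=\partial_{H'}(Y)+\sum_{(i,e)\in Y}\big(z_i-x_i-\beta(23\Gamma-2\tilde a_i)+\alpha\big)\\&=\partial_{H'}(Y)+2\sum_{(i,e)\in Y}(a_it+b_i-\lambda).\end{aligned}\tag{6}$$

When $Y=X'\times\{0,1\}$, this equals $4g_{\lambda,t}(X')$.

*Uniqueness.* Let $Y$ minimize (6), and let $Y'$ be obtained by exchanging the two copies of every vertex. Then $Y'$ is a minimizer, and by submodularity so are $Y\cap Y'$ and $Y\cup Y'$. The last two sets are invariant under the exchange, so both equal $X\times\{0,1\}$. Hence $K\cup(X\times\{0,1\})$ is the unique minimizer of $f$, and it is a community.

Each vertex of $K$ has $\rho$ neighbours in $K$ and at most $\Gamma$ others. Each copy has at least $17\Gamma$ neighbours in $K$ and at most $7\Gamma$ others. The community is therefore a connected web community. ■

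PROOF (LEMMA 1) By the Szemerédi–Trotter theorem [15], for $j\ge2$ there are $O(P^2/j^3+P/j)$ points that lie on at least $j$ of the lines. The points of multiplicity in $[j,2j)$ therefore account for $O(P^2/j+Pj)$ crossing pairs.

Summing over $j=j_0,2j_0,4j_0,\dots$ up to $c'P$ gives $O((1/j_0+c')P^2)$ pairs. This is at most $cP^2/2$ if $j_0$ is large and $c'$ is small in terms of $c$. The remaining pairs determine at least $cP^2/j_0^2$ crossing points over $J$.

For each such point, take a region of the arrangement immediately to its right, between two consecutive lines through it. The point is the unique leftmost point of the closure of that region. These regions are distinct and meet the strip over $J$, so they give distinct lower sets. Finally, take $c'\le c/j_0^2$. ■

PROOF (PROPOSITION 3) Let $q=\lceil N^{1/4}\Delta^{-1/2}\rceil$, so that $L=q\Delta\ge N^{1/4}$. Keep the triples in (4) with $\gcd(A,B)=1$. They define distinct lines.

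For each $k$ and each box, the number of discarded pairs $(A,B)$ is at most

$$\sum_{p\le L,\ p\text{ prime}}(L/p+1)^2\le0.46L^2+O(L\log L).$$

For large $N$, each box therefore supplies between $qL^2/2$ and $qL^2$ lines. If $P$ is the total number of lines, at least $P^2/16$ pairs cross over $(0,1)$.

A point lies on at most one line for each choice of $(k,A)$, and hence on at most $2qL\le2P/L$ lines. Lemma 1 now gives

$$\Omega(P^2)=\Omega(q^6\Delta^4)=\Omega(N^{3/2}\Delta)$$

lower sets. The paths of Lemma 2 turn these into distinct exposed sets. They have $O(qP)=O(q^4\Delta^2)=O(N)$ vertices in total, and their coefficients have absolute value at most $10\Delta$. ■

PROOF (PROPOSITION 4) Let $q=\lceil(N/\Delta)^{1/3}\rceil$ and $P=qL=q^2\Delta$. Draw $P$ triples from each box in (4), uniformly and independently. Their paths have $O(qP)=O(N)$ vertices in total, with coefficients $O(\Delta)$.

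A steep triple $(k,A,B)$ and a flat triple $(k',A',B')$ give lines that cross at time $u/v$, where

$$u=kB'-k'B,\qquad v=k'A-kA',\qquad0<u<v\le18P.$$

Call the pair *good* if $\gcd(k,k')=1$ and $\gcd(u,v)\le\gamma:=648$.

The probability that $k$ and $k'$ are coprime is positive for every $q$ and tends to $6/\pi^2$. It is thus at least an absolute constant $c_0>0$. Condition on coprime $k,k'$. A value of $v$ determines $A$ modulo $k$, so it arises from at most $\lceil L/k\rceil\le\Delta$ of the $L^2$ pairs $(A,A')$. Its probability is at most $\Delta/L^2=1/P$. The same holds independently for $u$.

Each value of $(u,v)$ consequently has conditional probability at most $P^{-2}$. The conditional probability that $\gcd(u,v)>\gamma$ is then at most

$$\sum_{e>\gamma}(18P/e)^2P^{-2}\le324/\gamma=\tfrac12.$$

Hence the number $G$ of good pairs of sample indices satisfies $\mathbb EG\ge c_0P^2/2$.

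For a fixed time $t_0$, a good pair that crosses at $t_0$ has at most $\gamma$ possible values of $(u,v)$. This gives two bounds.

- A random pair is good and crosses at $t_0$ with probability at most $\gamma/P^2$.
- If one triple is fixed, this probability is at most $\gamma/L^2\le\gamma/P$. Indeed, the other triple is determined by its first coordinate and $(u,v)$.

Let $Y$ count the ordered pairs of good pairs that have the same crossing time. Separating the cases of two, one and no shared sample indices gives

$$\mathbb EY\le P^2+2P^3\frac\gamma P+P^4\frac\gamma{P^2}=(1+3\gamma)P^2.$$

Let $F$ be the number of distinct crossing times of good pairs. The Cauchy–Schwarz inequality gives $G\le\sqrt{FY}$, and a second application gives $(\mathbb EG)^2\le\mathbb EF\cdot\mathbb EY$. Some outcome therefore has $F=\Omega(P^2)=\Omega(N^{4/3}\Delta^{2/3})$.

Fix this outcome. Choose one time in each of the open intervals into which the $F$ crossing times divide $(0,1)$. For any two chosen times, some lines $\ell,\ell'$ are in opposite strict orders. By Lemma 2, at one of the times an exposed set contains the path of $\ell$ and omits that of $\ell'$. At the other time, an exposed set does the reverse. ■

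PROOF (PROPOSITION 5) There are $P=144h^2R$ particles and equally many clock vertices. A particle has degree at most $12hR$. So does a clock vertex, because each group receives at most $12hP$ edges, spread evenly over $144h^2$ vertices. All price coefficients have absolute value at most $150hR^2$. This gives the size of the model.

For $s=0,\dots,R-1$, let $J_s\subset(0,1)$ be the interval on which $\tau:=Rt-s$ lies in $(\frac13,\frac23)$. Take $t\in J_s$ and $|\lambda|\le30h$.

The prices in $D_1,\dots,D_s$ are below $-50hR$, and those in the other groups are above $50hR$. The remaining terms of (3) change the marginal cost of a clock vertex by at most $12hR+30h<50hR$. Hence every minimizer contains $D_1\cup\dots\cup D_s$ and no other clock vertex.

With the clock vertices fixed in this way, adding particle $(j,c,b)$ changes the cut by $j(R-s)-js$. No two particles are adjacent, so its marginal cost is always $\ell_{j,c,b}(t)-\lambda$, where

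$$\ell_{j,c,b}(t)=(2Rj+c)t+b-2js=2j\tau+ct+b.\tag{7}$$

Since $0\le ct<h$, all these heights lie in $[0,29h)$. Every lower set of the lines (7) over $J_s$ can therefore be obtained with $|\lambda|\le30h$. Together with $D_1\cup\dots\cup D_s$, it forms an exposed set.

We next check the hypotheses of Lemma 1. The slope in (7) determines $(j,c)$, and the intercept then determines $b$, so the lines are distinct. There are $12hR$ slopes, so no point lies on more than $P/(12h)$ lines. Consider two subfamilies, each with $h^2R=P/144$ lines.

- The lines with $j<h$ and $10h\le b<11h$ have heights in $[10h,14h)$ throughout the closure of $J_s$.
- The lines with $j\ge11h$ and $b<h$ have heights below $10h$ at $\tau=\frac13$, and at least $44h/3>14h$ at $\tau=\frac23$.

Every line of the first subfamily crosses every line of the second over $J_s$. For large $h$, Lemma 1 gives $\Omega(P^2)$ exposed sets for each $s$. Sets for different $s$ contain different clock groups, so the total is $\Omega(RP^2)=\Omega(h^4R^3)$.

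Finally, for $\sqrt N\le\Delta\le N$, choose

$$h=\big\lceil(N^2/\Delta)^{1/3}\big\rceil,\qquad R=\big\lceil(\Delta^2/N)^{1/3}\big\rceil.$$

Both quantities being rounded are at least one, and $R\le h$ and $h\ge N^{1/3}$. Thus $h^2R=O(N)$, $hR^2=O(\Delta)$ and $h^4R^3\ge N^{5/3}\Delta^{2/3}$, as required. ■
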